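# A Direct Construction of Smooth Subsolutions for Controlled Diffusions Killed at a Convex Boundary

Claude

*Autonomous unpublished manuscript*

***Abstract*— A theorem of Pakniyat and Vasudevan states that, for a controlled Itô diffusion with Lipschitz coefficients killed at the boundary of a compact convex set, the value function equals both the value of a linear program over measures and the upper envelope of the smooth Hamilton-Jacobi subsolutions. An example shows that this is false without a further hypothesis. This article gives a short proof when the value function is continuous, which the original argument implicitly requires. One explicit formula turns the value function into a nearby smooth subsolution, with no ellipticity, barrier function, duality theorem or viscosity theory. The same formula identifies the envelope in general as a limit of penalized values, which gives a necessary and sufficient condition for the theorem at each point. When the noise is transversal to the boundary, this condition holds everywhere except possibly at boundary states at the terminal time.**

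## I. Introduction

Vinter and Lewis [1] for deterministic systems, and Fleming and Vermes [2] for diffusions, showed that an optimal control problem can be replaced by a linear program over measures, whose dual is a maximization over smooth subsolutions of the Hamilton-Jacobi-Bellman equation. Pakniyat and Vasudevan [3] carried this approach to diffusions killed at the boundary of a compact convex set. Their main result [3, Theorems 4.4 and 4.5] is the identity

$$V=W=D, \tag{1}$$

where $V$ is the value function, $W$ is the value of the linear program, and $D$ is the envelope of the smooth subsolutions. Their proof computes two Legendre-Fenchel transforms, applies Rockafellar's duality theorem, and imports two approximation results from [2].

Several other routes to identities of this kind are known. In [4], [5] a controlled process is reconstructed from each feasible measure. The shortest general route known to us is Krylov's shaking of the coefficients [6], which is applied to the linear program in [7] and relied upon in [8]. It introduces a perturbed control problem, proves that its value converges to the original one, and mollifies that value. In bounded domains, the versions of this method in [9], [10] require a smooth barrier function and regular, compatible boundary data. The barrier hypothesis already fails for Brownian motion in a square [10, Remark 3.1]. A short proof based on classical solutions is given in [11] for uncontrolled, uniformly elliptic diffusions in smooth domains.

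The identity (1) cannot be proved under the stated hypotheses of [3] alone. Example 4.1 disproves it by means of a trajectory tangent to the boundary, a familiar source of discontinuity in exit-time problems [12]. The argument in [3] excludes such cases tacitly: its relations (46) and (50) assert that $V$ is a uniform limit of $C^2$ functions, and hence continuous.

The first aim of this article is a short proof of (1) whenever $V$ is continuous (Theorem 4.3). We take a sup-convolution of $V$ itself, shift it inward and mollify it, all at one length scale. Itô's formula for the squared distance between two trajectories then shows that the result is almost a subsolution on the whole closed domain. There is no perturbed problem, no stability estimate for exit times, and no separate boundary analysis. The only input from control theory is the one-sided Bellman inequality for constant controls, which is proved below.

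The second aim is to cover the remaining cases in which (1) is true. Under the hypotheses of [3] alone, the same construction shows that $D$ is the limit of explicit penalized values $V_k$. Thus (1) holds at a point exactly when $V_k\to V$ there (Theorem 5.1). Corollary 5.2 verifies this for noise transversal to the boundary, away from the terminal corner.

The ingredients have precedents. Sup-convolution of subsolutions goes back to [13], and it is combined with further smoothing in [14], [15]. Averaging translates that all satisfy the same inequality is Krylov's idea [6]. The inward shift is borrowed from Soner's treatment of state constraints [16], and the final correction, linear in time, appears in [2], [3]. For penalization and stopping in discontinuous problems, see [12], [17], [18]. Our contribution is the single-scale combination in Lemma 4.2 and the proof of (1) that it yields.

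Section II states the problem, and Section III proves the Bellman inequality. Section IV contains the counterexample, the construction and the main theorem. Section V, which is not needed for that theorem, treats discontinuous value functions. Section VI concludes.

## II. Problem Statement

Let $X\subset\mathbb R^n$ be compact and convex, with nonempty interior $X^0$ and boundary $X^\partial$. Let $U\subset\mathbb R^m$ be compact, and put

$$Q:=[0,T]\times X,\qquad \Gamma:=\big([0,T)\times X^\partial\big)\cup\big(\{T\}\times X\big).$$

The following assumptions, all made in [3], hold throughout. The drift $f$ is Lipschitz on $Q\times U$, and the matrix $g$, which may be degenerate, is Lipschitz on $Q$. The running cost $l$ is continuous on $Q\times U$. The leaving cost $\ell$ and the terminal cost $L$ are bounded and continuous.

Define $\psi:\Gamma\to\mathbb R$ to be $\ell$ on $[0,T)\times X^\partial$ and $L$ on $\{T\}\times X$. It is continuous off the corner $\Gamma_c:=\{T\}\times X^\partial$.

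We extend $f$, $g$ and $l$ to all $(t,x)\in\mathbb R^{n+1}$ by composing with the nearest-point projection onto $Q$. This preserves bounds and moduli of continuity. Time is treated as a state variable. With $z=(t,x)$, $b=(1,f)$, and $\sigma$ the matrix $g$ with a zero row added on top, the dynamics are

$$dz_s=b(z_s,u_s)\,ds+\sigma(z_s)\,dw_s,\qquad z_0=z. \tag{2}$$

Here $s\ge0$ is the elapsed time and $w$ is a Wiener process. The control $\boldsymbol u$ belongs to the set $\mathscr U$ of $U$-valued processes that are progressively measurable for the completed filtration of $w$. Allowing controls to depend also on the noise before time $t$ does not change the value, as one sees by conditioning on that noise.

For $z\in Q$, let $\theta\le T-t$ be the first time at which $z_s\in\Gamma$. The cost and the value function are

$$J(z,\boldsymbol u):=\mathbb E\Big[\int_0^\theta l(z_s,u_s)\,ds+\psi(z_\theta)\Big],\qquad V(z):=\inf_{\boldsymbol u\in\mathscr U}J(z,\boldsymbol u).$$

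In particular $V=\psi$ on $\Gamma$. We use the two standard estimates

$$\mathbb E\sup_{s\le h}|z_s-z|^4\le Ch^2\qquad(h\le1), \tag{3}$$

$$\mathbb E\sup_{s\le T}|z_s-z'_s|^2\le C\Big(|z-z'|^2+\mathbb E\int_0^T|u_s-u'_s|^2ds\Big), \tag{4}$$

where $z'_s$ is the trajectory from $z'$ under $\boldsymbol u'$.

## III. Strong Formulation

### A. Occupation Measures

Test functions $v\in C^2(Q)$ are understood as restrictions of compactly supported $C^2$ functions on $\mathbb R^{n+1}$. The infinitesimal operator is

$$\mathscr Av(z,a):=b(z,a)\cdot\nabla v(z)+\tfrac12\operatorname{tr}\big(\sigma\sigma^\top(z)\nabla^2v(z)\big).$$

A control defines the measure $\mu(B):=\mathbb E\int_0^\theta\mathbb I_B(z_s,u_s)\,ds$ on $(Q\setminus\Gamma)\times U$, and the law $\nu$ of $z_\theta$ on $\Gamma$. In the notation of [3], $\nu=\eta+\kappa$. Then $J=\langle l,\mu\rangle+\langle\psi,\nu\rangle$, and Dynkin's formula reads

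$$\langle v,\nu\rangle=v(z)+\langle\mathscr Av,\mu\rangle\qquad\text{for all }v\in C^2(Q). \tag{5}$$

### B. Bellman Inequality

Let $\varphi\in C(Q)$ be extended by projection. We say that $\varphi$ satisfies the *Bellman inequality* if, for every $a\in U$, the trajectory $y_s$ from $y$ under the constant control $a$ satisfies

$$\varphi(y)\le h\,l(y,a)+\mathbb E\,\varphi(y_h)+o(h)\qquad(h\downarrow0), \tag{6}$$

uniformly for $y$ in compact subsets of the interior of $Q$.

*Lemma 3.1:* If $V$ is continuous, then it satisfies the Bellman inequality.

*Proof:* This is the usual concatenation argument. Restricted to $[0,T]$, the controls form a closed subset of the separable space $L^2([0,T]\times\Omega)$. By (4), the law of the path $(z_s,\int_0^s l)_{s\le T}$ depends continuously on $(z,\boldsymbol u)$. The cost is a bounded Borel function of this path, so $J$ is Borel.

We use the Jankov-von Neumann selection theorem [19, Theorem 18.1] in the following form. A Borel subset of a product of two Polish spaces, with nonempty sections over the first factor, has a Borel selector almost everywhere with respect to any given probability measure on that factor. For $\gamma>0$, it provides a Borel map $z\mapsto\boldsymbol u^z$ such that $J(z,\boldsymbol u^z)\le V(z)+\gamma$ almost everywhere for the law of $y_{h\wedge\theta}$. Choose a version that is jointly measurable in $z$ and the progressive $\sigma$-algebra.

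Starting from $y$, apply $a$ until time $h$. If $\theta>h$, continue with $\boldsymbol u^{y_h}$ driven by $w_{h+\cdot}-w_h$. Conditioning at time $h$ and letting $\gamma\downarrow0$ gives

$$V(y)\le\mathbb E\Big[\int_0^{h\wedge\theta}l(y_s,a)\,ds+V(y_{h\wedge\theta})\Big]. \tag{7}$$

By (3), $P(\theta\le h)=O(h^2)$ uniformly for $y$ in a compact subset of the interior of $Q$. Hence $h\wedge\theta$ may be replaced by $h$ at a cost $O(h^2)$. Uniform continuity of $l$ then gives (6). ∎

## IV. Weak Formulation

### A. Weak and Dual Problems

The weak value is

$$W(z):=\inf\big\{\langle l,\mu\rangle+\langle\psi,\nu\rangle\big\},$$

taken over finite nonnegative measures $\mu$ on $(Q\setminus\Gamma)\times U$ and $\nu$ on $\Gamma$ that satisfy (5). The mass bound imposed in [3] follows from (5), applied to the constant $1$ and to the time coordinate.

A *subsolution* is a function $v\in C^2(Q)$ such that

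$$\mathscr Av+l\ge0\ \text{ on }Q\times U,\qquad v\le\psi\ \text{ on }\Gamma.$$

Let $D(z)$ be the supremum of $v(z)$ over all subsolutions. For a subsolution $v$ and a feasible pair $(\mu,\nu)$, (5) gives $v(z)\le\langle l,\mu\rangle+\langle\psi,\nu\rangle$. Since every control gives a feasible pair,

$$D\le W\le V. \tag{8}$$

The last inequality can be strict.

*Example 4.1:* Take $T=2$, $X=[-1,1]$, $U=\{0\}$ and

$$f=2(1-t),\qquad g=0,\qquad l=0,\qquad \ell=2-t,\qquad L=0.$$

All hypotheses of [3] hold, including its convexity conditions. The trajectory from $(0,0)$ is $x_s=2s-s^2$. It touches $X^\partial$ at $s=1$, so $V(0,0)=1$.

If it is not killed, this trajectory stays in $X^0$ at all other times in $[0,2]$. Let $\mu$ be the image of Lebesgue measure on $[0,2)\setminus\{1\}$ under $s\mapsto(s,x_s,0)$, and let $\nu=\delta_{(2,0)}$. This pair satisfies (5) and has zero cost. Since $v=0$ is a subsolution,

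$$D(0,0)=W(0,0)=0<1=V(0,0).$$

### B. Construction of Smooth Subsolutions

*Lemma 4.2:* Let $\varphi\in C(Q)$ satisfy the Bellman inequality, with $\varphi\le\psi$ on $\Gamma$. Then $\varphi$ is a uniform limit on $Q$ of $C^\infty$ subsolutions.

*Proof:* Fix a closed ball $B(c,r)\subset Q$ and a smooth probability density $\rho$ supported in the unit ball of $\mathbb R^{n+1}$. Below, $C$ depends only on $Q$, $r$, $f$ and $g$. For $0<\varepsilon\le r/4$, put $\lambda:=4\varepsilon/r$ and

$$\omega:=\varepsilon+\sup_{|y-y'|\le\varepsilon,\ a\in U}\big\{|\varphi(y)-\varphi(y')|+|l(y,a)-l(y',a)|\big\}.$$

Then $\omega\to0$ as $\varepsilon\to0$. Subdividing a segment shows that, for all $y,y',a$,

$$|\varphi(y)-\varphi(y')|+|l(y,a)-l(y',a)|\le\omega\big(1+|y-y'|/\varepsilon\big). \tag{9}$$

Set $p(z):=(1-\lambda)z+\lambda c$, and define

$$\hat\varphi(q):=\max_{y\in\mathbb R^{n+1}}\Big\{\varphi(y)-\frac{\omega}{\varepsilon^2}|y-q|^2\Big\},\qquad v(z):=\int\hat\varphi\big(p(z)+\varepsilon e\big)\rho(e)\,de. \tag{10}$$

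Since $\hat\varphi$ is bounded, $v$ is smooth with bounded derivatives.

*Step 1: the maximizer is nearby and interior.* Fix $z\in Q$ and $|e|\le1$, and let $y$ be a maximizer in (10) for $q=p(z)+\varepsilon e$. Comparing $y$ with the candidate $q$ and using (9), we see that $d=|y-q|/\varepsilon$ satisfies $d^2\le1+d$. Hence $d\le2$, and

$$y\in B(p(z),3\varepsilon),\qquad |y-z|\le C\varepsilon.$$

By convexity, $B(p(z),4\varepsilon)=(1-\lambda)z+\lambda B(c,r)\subset Q$. So $y$ lies in a compact subset of the interior of $Q$ that does not depend on $e$. Moreover $\varphi(q)\le\hat\varphi(q)\le\varphi(y)$, and by (9) both bounds are within $C\omega$ of $\varphi(z)$. Therefore

$$|v-\varphi|\le C\omega\quad\text{on }Q. \tag{11}$$

*Step 2: the differential inequality.* Fix $a\in U$. Run trajectories $z_s$ from $z$ and $y_s$ from $y$, with the constant control $a$ and the same Wiener process. Put $q_s:=p(z_s)+\varepsilon e$ and $\Delta_s:=y_s-q_s$, so that

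$$d\Delta_s=\big[b(y_s,a)-(1-\lambda)b(z_s,a)\big]ds+\big[\sigma(y_s)-(1-\lambda)\sigma(z_s)\big]dw_s.$$

Both brackets, and $\Delta_s$ itself, are bounded in norm by $C(\varepsilon+|y_s-y|+|z_s-z|)$. Itô's formula and (3) give

$$\mathbb E|\Delta_h|^2-|\Delta_0|^2\le C(\varepsilon^2h+h^2). \tag{12}$$

By (10), $\hat\varphi(q_h)\ge\varphi(y_h)-\omega\varepsilon^{-2}|\Delta_h|^2$, with equality at $h=0$. Using (6) and (12), and then (9), we obtain

$$
\begin{aligned}
\mathbb E\,\hat\varphi(q_h)-\hat\varphi(q_0)&\ge-h\,l(y,a)-C\omega h-o(h)\\
&\ge-h\big(l(z,a)+C\omega\big)-o(h).
\end{aligned}
$$

For fixed $\varepsilon$, the term $o(h)$ is uniform in $e$. The first and last expressions do not involve $y$, so we may integrate against $\rho(e)\,de$:

$$\mathbb E\,v(z_h)-v(z)\ge-h\big(l(z,a)+C\omega\big)-o(h).$$

Dividing by $h$ and letting $h\downarrow0$ yields

$$\mathscr Av+l\ge-C\omega\quad\text{on }Q\times U. \tag{13}$$

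*Step 3: correction.* With $C$ the larger of the constants in (11) and (13), put $\tilde v:=v-C\omega(1+T-t)$. Then $\mathscr A\tilde v+l\ge0$ and

$$\varphi-C\omega(2+T)\le\tilde v\le\varphi\quad\text{on }Q.$$

So $\tilde v$ is a subsolution, and it tends uniformly to $\varphi$ as $\varepsilon\to0$. ∎

### C. Equivalence of the Three Problems

*Theorem 4.3:* If $V$ is continuous on $Q$, then for every $z\in Q$,

$$V(z)=W(z)=\sup\big\{v(z):\ v\in C^2(Q),\ \ \mathscr Av+l\ge0,\ \ v\le\psi\text{ on }\Gamma\big\}.$$

Moreover, $V$ is then a uniform limit of $C^\infty$ subsolutions.

*Proof:* By Lemma 3.1, Lemma 4.2 applies to $\varphi=V$. This gives the uniform approximation, and hence $V\le D$. The result follows from (8). ∎

## V. Discontinuous Value Functions

### A. A Necessary and Sufficient Condition

We now drop the continuity of $V$. Let $d_Q$ and $d_\Gamma$ denote the distances to $Q$ and $\Gamma$. For $k\ge1$, define the Lipschitz function

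$$\psi_k(y):=\inf_{\zeta\in\Gamma}\{\psi(\zeta)+k|y-\zeta|\},\qquad y\in\mathbb R^{n+1}.$$

Then $\psi_k\le\psi$ on $\Gamma$, and $\psi_k\uparrow\psi$ on $\Gamma\setminus\Gamma_c$. For $z=(t,x)\in Q$, put

$$V_k(z):=\inf_{\boldsymbol u,\tau}\mathbb E\Big[\int_0^\tau\big(l(z_s,u_s)+k\,d_Q(z_s)\big)ds+\psi_k(z_\tau)\Big], \tag{14}$$

where $\tau\le T-t$ ranges over stopping times. In this problem nothing is killed, but the controller pays for leaving $Q$ and for stopping away from $\Gamma$. The sequence $V_k$ is nondecreasing, and the choice $\tau=\theta$ shows that $V_k\le V$.

*Theorem 5.1:* Under the assumptions of Section II alone, $D=\lim_kV_k$ on $Q$. Consequently, $V(z)=W(z)=D(z)$ if and only if $V_k(z)\to V(z)$.

*Proof:* Write the stopping times in (14) as $\tau\wedge(T-t)$, with $\tau$ arbitrary. By (4) and the bound

$$\mathbb E|z_{\tau\wedge(T-t)}-z_{\tau\wedge(T-t')}|\le C|t-t'|^{1/2},$$

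the cost in (14) is continuous in $z$, uniformly in $(\boldsymbol u,\tau)$. Hence $V_k$ is continuous. Also, for each $\gamma>0$, the set $Q$ has a finite Borel partition on each piece of which a single pair $(\boldsymbol u,\tau)$ is $\gamma$-optimal.

Concatenate these pairs with a constant control as in Lemma 3.1, stopping at $\theta$ if $\theta\le h$. This gives (7) for $V_k$, with $\psi_k(y_\theta)$ as the last term on $\{\theta\le h\}$, and (6) follows as before. Since $V_k\le V=\psi$ on $\Gamma$, Lemma 4.2 yields $V_k\le D$.

Conversely, let $v$ be a subsolution and let $\gamma>0$. Once $k$ exceeds the Lipschitz constant of $v$, we have $v\le\psi_k$ everywhere. The function $\mathscr Av+l$ is bounded and uniformly continuous on $\mathbb R^{n+1}\times U$, and nonnegative on $Q\times U$. So $\mathscr Av+l+k\,d_Q\ge-\gamma$ everywhere for large $k$. Dynkin's formula then gives $v(z)\le V_k(z)+\gamma T$, and hence $D\le\lim_kV_k$.

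The last assertion follows from (8). ∎

### B. Transversal Noise

An *outer normal* at $x\in X^\partial$ is a unit vector $\xi$ such that $\xi\cdot(x'-x)\le0$ for all $x'\in X$. By convexity, every boundary point has one.

*Corollary 5.2:* Suppose that $g(t,x)^\top\xi\ne0$ for all $t\in[0,T]$, all $x\in X^\partial$ and all outer normals $\xi$ at $x$. Then $V=W=D$ on $Q\setminus\Gamma_c$.

*Proof:* We show that $V_k(z)\to V(z)$. If $t=T$, then $V_k(z)=\psi_k(z)\to\psi(z)$. So assume that $S:=T-t>0$. Choose $1/k$-optimal pairs $(\boldsymbol u^k,\tau_k)$ in (14), with trajectories $z^k$ and hitting times $\theta_k$ of $\Gamma$. Using $\boldsymbol u^k$ in the original problem gives

$$V(z)-V_k(z)\le\frac1k+\mathbb E\Big[\|l\|_\infty|\theta_k-\tau_k|+\psi(z^k_{\theta_k})-\psi_k(z^k_{\tau_k})\Big]. \tag{15}$$

Since $V_k\le V$ and $\psi_k\ge k\,d_\Gamma-\|\psi\|_\infty$, we also have

$$\mathbb E\Big[\int_0^{\tau_k}d_Q(z^k_s)\,ds+d_\Gamma(z^k_{\tau_k})\Big]=O(1/k). \tag{16}$$

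The coefficients are bounded, so the laws of $(z^k,w,\tau_k)$ are tight. Passing to a subsequence and a Skorokhod representation, we may assume that these triples converge almost surely, locally uniformly in time, to a limit $(z_\cdot,w,\tau)$. Write $z_s=(t+s,x_s)$.

Independence of increments passes to the limit, so $w$ is a Wiener process for the filtration of $(z_\cdot,w)$. The drift integrals are uniformly Lipschitz in time. The stochastic integrals are approximated in $L^2$ by their Riemann sums, uniformly in $k$. Hence $dx_s=\beta_s\,ds+g(z_s)\,dw_s$ for some bounded process $\beta$. By (16) and Fatou's lemma, almost surely

$$z_s\in Q\ \text{ for }s\le\tau,\qquad z_\tau\in\Gamma. \tag{17}$$

Let $\theta$ be the hitting time of $\Gamma$ for the limit. Take either $(\alpha,h_j)=(\theta,2^{-j})$ or $(\alpha,h_j)=(S,-2^{-j})$, with $j$ large. In both cases

$$\mathbb E\big|x_{\alpha+h_j}-x_\alpha-g(z_\alpha)(w_{\alpha+h_j}-w_\alpha)\big|^2\le Ch_j^2.$$

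In the first case this follows from the Itô isometry. In the second, apply the isometry with $g(z_{S+h_j})$ in place of $g(z_S)$, and bound the difference by the Cauchy-Schwarz inequality. Dividing by $|h_j|$ and summing over $j$ shows that the error is almost surely $o(|h_j|^{1/2})$.

Both $w_{\theta+\cdot}-w_\theta$ and $w_{S-\cdot}-w_S$ are Wiener processes. By scaling and Blumenthal's zero-one law, the vectors $|h_j|^{-1/2}(w_{\alpha+h_j}-w_\alpha)$ almost surely visit every open ball infinitely often. Thus, if $x_\alpha\in X^\partial$ and $\xi$ is an outer normal there, then $\xi\cdot(x_{\alpha+h_j}-x_\alpha)>0$ for infinitely many $j$. For these $j$ we have $x_{\alpha+h_j}\notin X$.

The case $\alpha=S$ shows that $x_S\in X^\partial$ forces $\theta<S$, so $z_\theta\notin\Gamma_c$. The case $\alpha=\theta$ shows that the path is outside $Q$ at times arbitrarily soon after $\theta$; this is automatic when $\theta=S$. Therefore $\theta_k\to\theta$, and (17) gives $\tau=\theta$.

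Since $\psi$ is continuous at $z_\theta$,

$$\psi(z^k_{\theta_k})\to\psi(z_\theta),\qquad \liminf_k\psi_k(z^k_{\tau_k})\ge\sup_j\psi_j(z_\theta)=\psi(z_\theta).$$

The integrand in (15) is thus uniformly bounded above and has nonpositive upper limit. Fatou's lemma and the monotonicity of $V_k$ give $V_k(z)\to V(z)$. ∎

The corner cannot be included in general. There $V(T,x)=L(x)$, whereas every subsolution satisfies $v(T,x)\le\liminf_{t\uparrow T}\ell(t,x)$.

*Example 5.3:* In [3, Example 5.3] one has $X=[-\frac12,\frac12]$, $T=1$ and $g=\frac15$. The costs disagree at the corner, since $\ell(1)\approx0.134$ and $L(\pm\frac12)=0.125$. So $V$ is discontinuous there. Corollary 5.2 nevertheless gives (1) at every point with $t<1$.

## VI. Concluding Remarks

For a continuous value function, the identity (1) follows from the Bellman inequality and the formula (10). A single scale suffices because Lipschitz coefficients make the mean squared distance between two $\varepsilon$-close trajectories grow at rate $O(\varepsilon^2)$. This cancels the factor $\varepsilon^{-2}$ in the sup-convolution and leaves an error of the order of the modulus of continuity.

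The convexity of $U$ and of the velocity sets $f(t,x,U)$, both assumed in [3], was not used. The proofs of Theorems 4.3 and 5.1 also apply unchanged when $g$ is a Lipschitz function of the control as well as of $(t,x)$.
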